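# A Short Proof of Higher Order Convergence along the Weighted Central Trajectory for Nondegenerate Monotone SDLCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shida showed that a $p$-th order predictor-corrector infeasible-interior-point algorithm with the Alizadeh-Haeberly-Overton search direction drives the gap to zero with Q-order $p+1$, provided that the monotone semidefinite linear complementarity problem has a nondegenerate solution. We give a short, self-contained proof for the same algorithm under the same hypothesis. The neighborhood containing the iterates becomes compact when the solution is added to it, and the Newton system is nonsingular on this whole compact set. A single recursion for the gap then gives both global linear convergence and the order $p+1$.

**Keywords** Monotone semidefinite linear complementarity problem, infeasible-interior-point algorithm, higher order convergence, AHO search direction, nondegeneracy

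**AMS subject classifications** 90C33, 90C22, 90C51, 65K05

## 1 Introduction

Higher order interior-point methods extract several derivatives of a trajectory from one matrix factorization. They are well established for linear programming and linear complementarity problems [8, 15]. For monotone semidefinite linear complementarity problems (SDLCPs) [6], which include semidefinite programming (SDP), Kojima, Shida and Shindoh [5] gave a quadratically convergent predictor-corrector algorithm with the Alizadeh-Haeberly-Overton (AHO) search direction [1]. Shida [13, Theorem 3.2] added a $p$-th order predictor and proved that, under the nondegeneracy condition, the gap converges to zero with Q-order $p+1$.

Shida's estimates hold near the solution, and his proof rests on the earlier analysis of the first order algorithm. To reach the region where the estimates apply, it needs the global convergence theorem [5, Theorem 2.3] and the uniqueness of the solution [4, Section 5]. To control the corrector, it needs [5, Lemma 5.7], which belongs to the asymptotic analysis under strict complementarity.

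Later work weakens nondegeneracy by deeper methods. Preiß and Stoer [12], and Lu and Monteiro [7] for SDP, showed that under strict complementarity the weighted trajectories extend analytically to their end points; see [11] for resulting higher order methods. Mohammad-Nezhad, Sampourmahani and Terlaky [9] use Puiseux expansions to analyze a feasible higher order method for SDP without strict complementarity, assuming a uniform regularity condition on the predictor.

The aim of this paper is to prove Shida's theorem, with its original nondegeneracy hypothesis, directly from the definitions. We keep his comparison of a Taylor remainder with the room that the corrector leaves in the neighborhood. The simplification is to make this comparison on the *whole* neighborhood, whose closure is compact and contains no singular point of the Newton system. This has three consequences.

- No separate global convergence theorem is needed, and we need not know beforehand that the iterates approach the solution. Global linear convergence is the case $q=1$ of the recursion (11) below, and the order $p+1$ is the case $q=p$.
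- No analysis under strict complementarity is needed, because the corrector obeys the same bound as the predictor.
- One inequality, (12), covers the first order predictor, the higher order predictor and the corrector. It also shows that their step length rules are consistent.

Several ingredients are known, although we prove all that we use. The mapping $\Phi$ below is an interior-point mapping of the kind studied by Monteiro and Pang [10]. Its nonsingularity at interior points is due to Shida, Shindoh and Kojima [14] and Todd, Toh and Tütüncü [16]. Inequality (7) is the usual boundedness argument for infeasible-interior-point methods; see [6, 17]. The idea of deriving global linear convergence from a uniform bound on an inverse Jacobian is familiar from non-interior continuation methods; see Burke and Xu [2] and also Chen and Tseng [3].

Section 2 fixes the notation and proves the uniform estimates. Section 3 states the algorithm and proves the theorem. Section 4 comments on the scope of the argument.

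## 2 Preliminaries

### 2.1 Monotone Semidefinite Linear Complementarity Problem

We write $\mathcal S$ for the space of real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{Tr}XY$, and $\mathcal S_+$ for its positive semidefinite cone. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or of a tuple of matrices. For $X,Y\in\mathcal S_+$ we have $\langle X,Y\rangle=\|X^{1/2}Y^{1/2}\|^2\ge0$, so $\langle X,Y\rangle=0$ implies $XY=O$.

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$, and let $\mathcal F_0$ be the parallel linear subspace. We assume *monotonicity*: $\langle U,V\rangle\ge0$ for all $(U,V)\in\mathcal F_0$. The problem is

$$\text{find } z=(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\ \text{ with }\ \langle X,Y\rangle=0. \tag{1}$$

Throughout, we assume that (1) has a solution $z^*=(X^*,Y^*)$.

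For $z=(X,Y)$ and $w=(U,V)$, put $B(z,w)=XV+VX$ and $H(z)=B(z,z)=XY+YX$. Let $P$ be the orthogonal projection onto $\mathcal F_0^\perp$, and define

$$\Phi:\mathcal S\times\mathcal S\to\mathcal S\times\mathcal F_0^\perp,\qquad \Phi(z)=\bigl(H(z),\,P(z-z^*)\bigr). \tag{2}$$

This is a quadratic mapping between spaces of equal dimension:

$$\Phi(z+w)=\Phi(z)+\Phi'(z)w+\bigl(B(w,w),0\bigr),\qquad \Phi'(z)w=\bigl(B(z,w)+B(w,z),\,Pw\bigr). \tag{3}$$

### 2.2 Neighborhood of Infeasible Central Trajectory

Fix $\mu>0$, $\zeta>1/n$, $\gamma\in(0,1)$ and an integer $p\ge1$. Let $z_0=(\sqrt\mu I,\sqrt\mu I)$ and $\mathcal F(\theta)=\mathcal F+\theta(z_0-z^*)$. Thus $z\in\mathcal F(\theta)$ if and only if $P(z-z^*)=\theta P(z_0-z^*)$. For $\gamma'\in[0,\gamma]$ and $\theta\in[0,1]$, let $\mathcal N(\gamma',\theta)$ be the set of all $z=(X,Y)\in\mathcal F(\theta)\cap(\mathcal S_+\times\mathcal S_+)$ such that

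$$H(z)\succeq2(1-\gamma')\theta\mu I,\qquad \langle X,Y\rangle\le n(1+\zeta\gamma')\theta\mu. \tag{4}$$

All these conditions are closed in $(z,\theta)$. Since $u^TH(z)u=2(Xu)^T(Yu)$,

$$H(z)\succ O\quad\Longrightarrow\quad X\text{ and }Y\text{ are nonsingular}. \tag{5}$$

So for $\theta>0$ the set $\mathcal N(\gamma',\theta)$ consists of positive definite pairs, and it is exactly the neighborhood used in [13]. For $\theta=0$ it is the solution set of (1).

The two inequalities in (4) can be written as one:

$$\rho\bigl(H(z)-2\theta\mu I\bigr)\le\gamma'\theta,\qquad\text{where}\quad \rho(E)=\frac1{2\mu}\max\Bigl\{-\lambda_{\min}(E),\ \frac{\operatorname{Tr}E}{n\zeta}\Bigr\}. \tag{6}$$

The function $\rho$ is subadditive and positively homogeneous, and $\rho(E)\le\sqrt n\,\|E\|/(2\mu)$.

### 2.3 Nondegeneracy Condition

**Condition 2.1.** (Nondegeneracy Condition) The linear map $\Phi'(z^*)$ is injective.

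By (3), this means that $(O,O)$ is the only $(U,V)\in\mathcal F_0$ with $X^*V+VX^*+UY^*+Y^*U=O$, which is Condition 2.5 of [13].

**Lemma 2.2.** *Under Condition 2.1, $\mathcal N(\gamma,0)=\{z^*\}$, the set $\mathcal K=\bigcup_{0\le\theta\le1}\mathcal N(\gamma,\theta)$ is compact, and $\Phi'(z)$ is invertible at every $z\in\mathcal K$.*

*Proof:* Let $z=(X,Y)\in\mathcal N(\gamma,\theta)$. The pair $(\hat X,\hat Y)=(1-\theta)z^*+\theta z_0$ also lies in $\mathcal F(\theta)$, so $\langle X-\hat X,Y-\hat Y\rangle\ge0$. Expanding, and using (4) and $\langle X^*,Y^*\rangle=0$, we get

$$(1-\theta)\bigl(\langle X,Y^*\rangle+\langle X^*,Y\rangle\bigr)+\theta\sqrt\mu\,\operatorname{Tr}(X+Y)\le\langle X,Y\rangle+\langle\hat X,\hat Y\rangle\le c\,\theta, \tag{7}$$

with $c$ independent of $z$ and $\theta$. Every term on the left is nonnegative. If $\theta>0$, then $\operatorname{Tr}(X+Y)\le c/\sqrt\mu$. If $\theta=0$, then $XY^*=X^*Y=O$, so $\Phi'(z^*)(z-z^*)=0$ and $z=z^*$. Hence the closed set $\{(z,\theta):0\le\theta\le1,\ z\in\mathcal N(\gamma,\theta)\}$ is bounded, and its projection $\mathcal K$ is compact.

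It remains to show that $\Phi'(z)$ is injective when $\theta>0$. In this case $X$, $Y$ and $H(z)$ are positive definite, and $W\mapsto XW+WX$ is a bijection of $\mathcal S$. Suppose that $\Phi'(z)(U,V)=0$, and write $U=XW+WX$. Then $(U,V)\in\mathcal F_0$, so

$$0\le\langle U,V\rangle=\langle W,XV+VX\rangle=-\langle W,UY+YU\rangle=-\operatorname{Tr}\bigl(WH(z)W\bigr)-2\langle X,WYW\rangle .$$

This forces $W=O$. Thus $U=O$ and $XV+VX=O$, whence $V=O$. ∎

### 2.4 AHO Search Direction and Higher Order Approximation

Assume Condition 2.1. Let $\theta\in(0,1]$, $z\in\mathcal N(\gamma,\theta)$ and $\beta\in\{0,1\}$, and put

$$v=\beta\theta\,\Phi(z_0)-\Phi(z).$$

Since $\Phi'(z)$ is invertible, the equation $\Phi(z(\alpha))=\Phi(z)+\alpha v$ defines a smooth curve for small $\alpha$, with $z(0)=z$. By (3), its Taylor coefficients $a_1,a_2,\dots$ are determined by

$$\Phi'(z)a_1=v,\qquad \Phi'(z)a_j=-\Bigl(\sum_{i=1}^{j-1}B(a_i,a_{j-i}),\ 0\Bigr)\quad(j\ge2). \tag{8}$$

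The first coefficient $a_1=(dX,dY)$ is the AHO search direction with parameter $\beta$. For $\beta=0$ the curve is the infeasible weighted central trajectory through $z$, and $j!\,a_j$ is the derivative $(d^jX,d^jY)$ of [13]. Put

$$T_q(\alpha)=z+\sum_{j=1}^q\alpha^ja_j,\qquad \delta=\frac{\|dX\|\,\|dY\|}{\theta\mu}.$$

From (3) and (8) we have the identity

$$\Phi(T_q(\alpha))=\Phi(z)+\alpha v+\bigl(E_q(\alpha),0\bigr),\qquad E_q(\alpha)=\sum_{\substack{1\le i,j\le q\\ i+j>q}}\alpha^{i+j}B(a_i,a_j). \tag{9}$$

**Lemma 2.3.** *Under Condition 2.1, there is a constant $C\ge1$ such that, for all $\theta\in(0,1]$, $z\in\mathcal N(\gamma,\theta)$, $\beta\in\{0,1\}$ and $\alpha\in[0,1]$,*

$$\rho(E_1(\alpha))\le\alpha^2\delta\theta,\qquad \delta\le C\theta,\qquad \rho(E_p(\alpha))\le C(\alpha\theta)^{p+1}. \tag{10}$$

*Proof:* The eigenvalues and the trace of $E_1(\alpha)=\alpha^2(dX\,dY+dY\,dX)$ are at most $2\alpha^2\|dX\|\|dY\|$ in absolute value. Since $n\zeta>1$, the first inequality follows.

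By (4), $H(z)$ is positive semidefinite with trace $O(\theta)$. Also $P(z-z^*)=\theta P(z_0-z^*)$. Hence $\|v\|=O(\theta)$. By Lemma 2.2, the continuous function $\Phi'(\cdot)^{-1}$ is bounded on $\mathcal K$. So (8) gives $\|a_j\|=O(\theta^j)$ successively for $j=1,\dots,p$, with constants independent of $z$, $\theta$ and $\beta$. The other two inequalities now follow from the formulas for $\delta$ and $E_p$, because $\alpha\theta\le1$. ∎

## 3 Higher Order Infeasible-Interior-Point Algorithm

We restate Algorithm 3.1 of [13], with accuracy parameter $\epsilon=0$, in the present notation. The number $\theta_k$ is the *gap*: by the definition of $\mathcal N$, it controls both the infeasibility and the complementarity of the iterate $z_k$.

**Algorithm 3.1.**

**Step 1:** Choose $\theta^*\in(0,1]$. Start from $z_0$ with $\theta_0=1$, $\gamma_0=0$ and $k=0$.

**Step 2 (Predictor Step):** Form $T_q$ and $\delta$ from $(z,\theta,\beta)=(z_k,\theta_k,0)$, and write

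$$\check\alpha_q=\max\bigl\{t\in[0,1]:\ T_q(\alpha)\in\mathcal N(\gamma,(1-\alpha)\theta_k)\ \text{ for all }\alpha\in[0,t]\bigr\}.$$

Let $\hat\alpha$ be the root in $(0,1]$ of $\delta\alpha^2=(1-\alpha)(\gamma-\gamma_k)$. Choose any $\alpha_k\in[\hat\alpha,\check\alpha_1]$, and put $z_k^c=T_1(\alpha_k)$.

**Step 3 (Higher Order Predictor Step):** If $\theta_k\le\theta^*$ and $\check\alpha_p>\alpha_k$, reset $\alpha_k=\check\alpha_p$ and $z_k^c=T_p(\check\alpha_p)$.

**Step 4:** Put $\theta_{k+1}=(1-\alpha_k)\theta_k$. If $\theta_{k+1}=0$, stop with $z_k^c$.

**Step 5 (Corrector Step):** Form $T_1$ and $\delta$ from $(z,\theta,\beta)=(z_k^c,\theta_{k+1},1)$, and let

$$\check\gamma=\min_{0\le\alpha\le1}\bigl\{(1-\alpha)\gamma+\delta\alpha^2\bigr\}.$$

Choose any $\alpha\in[0,1]$ and $\gamma_{k+1}\in[0,\check\gamma]$ such that $z_{k+1}:=T_1(\alpha)\in\mathcal N(\gamma_{k+1},\theta_{k+1})$. Increase $k$ by one and return to Step 2. ∎

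The quantities $\hat\alpha$ and $\check\gamma$ appear in [13] in closed form. Namely, $\hat\alpha=2/\bigl(1+\sqrt{1+4\delta/(\gamma-\gamma_k)}\bigr)$, while $\check\gamma=\gamma(1-\gamma/(4\delta))$ if $\gamma\le2\delta$ and $\check\gamma=\delta$ otherwise. We have made the stop at an exact solution explicit. We have also omitted a lower bound on $\gamma_{k+1}$, which can only enlarge the set of permitted runs.

**Theorem 3.2.** *Under Condition 2.1, Algorithm 3.1 is well defined. There is a constant $\kappa>0$, independent of $k$ and of the choices made in the algorithm, such that*

$$\theta_{k+1}\le\frac{\kappa\theta_k^{\,q}}{1+\kappa\theta_k^{\,q}}\;\theta_k \tag{11}$$

*holds with $q=1$ at every iteration, and with $q=p$ whenever $\theta_k\le\theta^*$. Consequently, either the algorithm stops at $z^*$, or $z_k\to z^*$ and $\theta_k\to0$ Q-superlinearly with order $p+1$, that is, $\theta_{k+1}\le\kappa\theta_k^{\,p+1}$ for all large $k$.*

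The following lemma handles all three kinds of step.

**Lemma 3.3.** *In the setting of Subsection 2.4, let $z\in\mathcal N(\gamma',\theta)$ with $\gamma'\in[0,\gamma]$, and put $\theta(\alpha)=(1-\alpha+\alpha\beta)\theta$. Then, for $\alpha\in[0,1]$, we have $T_q(\alpha)\in\mathcal F(\theta(\alpha))$ and*

$$\rho\bigl(H(T_q(\alpha))-2\theta(\alpha)\mu I\bigr)\le(1-\alpha)\gamma'\theta+\rho(E_q(\alpha)). \tag{12}$$

*If the right-hand side is at most $\gamma\theta(\alpha)$ on an interval $[0,t]\subset[0,1]$, then $T_q(\alpha)\in\mathcal N(\gamma,\theta(\alpha))$ on that interval.*

*Proof:* The second component of (9) says that $T_q(\alpha)\in\mathcal F(\theta(\alpha))$. Since $H(z_0)=2\mu I$, the first component reads

$$H(T_q(\alpha))-2\theta(\alpha)\mu I=(1-\alpha)\bigl(H(z)-2\theta\mu I\bigr)+E_q(\alpha).$$

Applying $\rho$ and using (6) gives (12).

For the last assertion, only positive semidefiniteness remains to be checked. For $\alpha\in[0,t)$ we have $H(T_q(\alpha))\succeq2(1-\gamma)\theta(\alpha)\mu I\succ O$, so both matrices of $T_q(\alpha)$ are nonsingular by (5). They are positive definite at $\alpha=0$. By continuity, they are positive definite on $[0,t)$ and positive semidefinite at $t$. ∎

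*Proof of Theorem 3.2:* Take $C$ from Lemma 2.3, and put $\eta=\gamma^2/(4C)$ and $\kappa=C/\eta$. We show that each iteration can be carried out, satisfies (11) and, unless it stops, preserves the relations

$$0<\theta_k\le1,\qquad 0\le\gamma_k\le\gamma-\eta,\qquad z_k\in\mathcal N(\gamma_k,\theta_k). \tag{13}$$

These hold for $k=0$.

*Predictor.* By Lemma 3.3 with $\beta=0$, we have $\check\alpha_q\ge t$ whenever

$$\rho(E_q(\alpha))\le(1-\alpha)(\gamma-\gamma_k)\theta_k\quad\text{for all }\alpha\in[0,t]. \tag{14}$$

By (10), this holds for $q=1$ and $t=\hat\alpha$. So the choice in Step 2 is possible, and Steps 2–4 give $z_k^c\in\mathcal N(\gamma,\theta_{k+1})$.

Let $t_q=1/(1+\kappa\theta_k^{\,q})$. For $0\le\alpha\le t_q$,

$$C\alpha^{q+1}\theta_k^{\,q}\le\eta\,\alpha\kappa\theta_k^{\,q}\le\eta(1-\alpha)\le(1-\alpha)(\gamma-\gamma_k).$$

For $q=1$, this and $\delta\le C\theta_k$ give $t_1\le\hat\alpha\le\alpha_k$. For $q=p$, this and (10) give (14) with $t=t_p$, so $t_p\le\check\alpha_p\le\alpha_k$ whenever $\theta_k\le\theta^*$. In both cases $\theta_{k+1}\le(1-t_q)\theta_k$, which is (11). If $\theta_{k+1}=0$, then $z_k^c=z^*$ by Lemma 2.2.

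*Corrector.* Suppose that $\theta_{k+1}>0$. With $T_1$ and $\delta$ as in Step 5, let $t$ minimize $f(\alpha)=(1-\alpha)\gamma+\delta\alpha^2$ on $[0,1]$. Since $\delta\le C$,

$$0\le\check\gamma=f(t)\le f\bigl(\gamma/(2C)\bigr)\le\gamma-\eta.$$

Apply Lemma 3.3 with $\beta=1$, $q=1$ and $\gamma'=\gamma$. By (10), the right-hand side of (12) is at most $f(\alpha)\theta_{k+1}$, and $f\le\gamma$ on $[0,t]$ by convexity. Hence $T_1(t)\in\mathcal N(\gamma,\theta_{k+1})$, and (12) at $\alpha=t$ improves this to $T_1(t)\in\mathcal N(\check\gamma,\theta_{k+1})$. So the choice in Step 5 is possible, and every permitted choice gives (13) for $k+1$.

*Convergence.* Suppose that the algorithm does not stop. By (11) with $q=1$, we have $\theta_{k+1}\le\frac{\kappa}{1+\kappa}\theta_k$, so $\theta_k\to0$. Hence $\theta_k\le\theta^*$ for all large $k$, and (11) with $q=p$ gives $\theta_{k+1}\le\kappa\theta_k^{\,p+1}$. Finally, the $z_k$ lie in the compact set $\mathcal K$, and all their accumulation points belong to $\mathcal N(\gamma,0)=\{z^*\}$. Thus $z_k\to z^*$. ∎

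## 4 Concluding Remarks

Under the nondegeneracy condition, the global and the local convergence of Shida's algorithm are two cases of the same recursion (11). Nondegeneracy enters only through Lemma 2.2, where it shows that closing the neighborhood at $\theta=0$ adds a single point, at which $\Phi'$ is invertible.

The argument has two limits.

- The constant $\kappa$ comes from compactness and depends on $\mathcal F$, $\mu$, $\zeta$, $\gamma$ and $p$. The global linear rate is therefore not a polynomial complexity bound.
- Under strict complementarity alone, $\Phi'(z^*)$ may be singular, and Lemma 2.2 may fail. That case lies outside Shida's theorem and is not treated here; see [7, 11, 12].
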